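# Symmetry bounds the information that point sources write into equilibrium systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized sources can pattern a field of identical, noisy cells. Romeo *et al.* recently bounded the resulting positional information in short-range systems by $\log_2Z-1/(2\ln 2)$ for $Z$ cell fates, and named long-range interactions as one way past this limit. We determine how much such interactions can add at equilibrium. We consider Boltzmann distributions on periodic lattices that are translation invariant and prefer no fate. Each source acts on the fate of one site, and position is blurred over one lattice spacing. With one source, the short-range value is the exact optimum over all interactions. With two fates and two opposing sources, it is the exact optimum over ferromagnets of any range. For two fates and unrestricted interactions, the optimum depends only on the denominator $n$ of the source separation, measured as a fraction of the system size. It equals $1-1/(n\ln2)$ for $n\ge3$. For diametrically opposed sources it is about $0.362$ bits, against $0.279$ bits for the nearest-neighbor Ising ring. The proofs combine sumset inequalities with a subadditivity property of ferromagnetic profiles.

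## I. Introduction

Cells in an embryo, like the units of a self-assembling material, must adopt states that match their location [1]. The quality of this match is measured by the positional information $\mathrm{PI}=I(X:F)$, the mutual information between position $X$ and fate $F$ [2]. This quantity has been optimized in Ising-type models that read a graded input [3], and bounded in lattice gases driven by reservoirs [4,5].

Romeo *et al.* [6] studied a homogeneous system whose only inputs are point sources. For one-dimensional systems with short-range correlations and $Z$ fates, they obtained from a convexity argument the large-system bound

$$
\Pi^Z_\infty=\log_2Z-\frac1{2\ln2}.\tag{1}
$$

For two fates this is $0.279$ bits. An Ising ring with opposite sources at antipodal points reaches it with a piecewise linear, or sawtooth, profile. Reference [6] proposes two ways around the bound: leaving equilibrium, or keeping equilibrium and adding long-range interactions. It exhibits a nonlocal wave-pinning model [7] whose PI approaches one bit, but that model is defined by kinetic rules and not by an energy.

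This leaves open the value of the second route. How much positional information can point sources write into an equilibrium system if its interactions may be chosen freely?

We work on periodic lattices of any dimension, rescaled to unit side. We call a system *homogeneous* if its source-free Boltzmann distribution is translation invariant, and *unbiased* if that distribution is invariant under cyclic relabeling of the fates. A source is a field of any strength acting on the fate of one site. PI is computed from the linearly interpolated fate profile. Section II gives the precise definitions.

**Theorem 1 (one source).** *In a homogeneous, unbiased equilibrium system with $Z\ge2$ fates and one point source, $\mathrm{PI}\le\Pi_\infty^Z$. The constant is optimal.*

**Theorem 2 (ferromagnets).** *In a homogeneous, unbiased two-fate ferromagnet of any range, with two opposing point sources at any two sites, $\mathrm{PI}\le\Pi^2_\infty$. The nearest-neighbor ring approaches this value.*

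**Theorem 3 (arbitrary interactions).** *Place two opposing point sources at $0$ and at a rational point $b\neq0$ of the unit torus. Let $n$ be the least positive integer with $nb=0$. The supremum of PI over all lattices containing $b$, all homogeneous unbiased two-fate equilibrium systems and all source strengths is*

$$
C_n=1-\frac1{n\ln2}\quad(n\ge3),\qquad
C_2=\Pi^2_\infty+\frac1{\ln2}\max_{0\le w\le1/2}g(w)\approx0.362,\tag{2}
$$

*where*

$$
g(w)=\frac{w^2\ln w-(1-w)^2\ln(1-w)}{1+2w}.\tag{3}
$$

None of these statements assumes decay of correlations or convexity of the profile. In the antipodal geometry of Ref. [6], the best homogeneous unbiased Hamiltonian improves on the Ising ring by only $0.083$ bits.

The common reason is that a homogeneous energy gives equal weight to all translates of a pattern. Interactions can fix the shape of a pattern, but only the sources can fix where it sits. The profile is therefore an overlap of shifted sets, and sumset inequalities [8–10] limit how sharp such an overlap can be.

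Several ingredients have antecedents. Randomly rotated colorings of a circle appear in work on Bell correlations [11]. Lower bounds on the entropy of a sum by rearrangement [12] are close in spirit to our proof of Theorem 1. The second half of the proof of Theorem 2 adapts an argument of Basu, Conforti, Di Summa and Zambelli from integer programming [13]. To our knowledge, the three theorems and the correlation inequality behind Theorem 2 are new.

Sections III, IV and V prove the three theorems in turn. Section VI and the appendices examine what happens when the assumptions are dropped.

## II. Quantifying what a point source can write

We first define the systems and the information measure, and then state the two sumset inequalities that we use.

### A. Equilibrium systems with point sources

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, and let $\Gamma\subset\mathbb T$ be the lattice of spacing $1/L$. We write $|A|$ for volume, and integrals without limits run over $\mathbb T$.

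A pattern $\sigma$ assigns one of $Z$ fates to each site. The *bulk law* is $\mu(\sigma)\propto e^{-H(\sigma)}$, where $H$ is any real function. It may contain many-body terms of any range, including those produced by integrating out hidden variables. Unless stated otherwise, $\mu$ is homogeneous and unbiased. For $Z=2$ we call the fates $\pm$.

A source of fate $z$ and strength $\eta\ge0$ at site $y$ multiplies the weight of $\sigma$ by

$$
e^{\eta\mathbf 1[\sigma_y=z]}=1+(e^\eta-1)\mathbf 1[\sigma_y=z].\tag{4}
$$

The limit $\eta=\infty$, a *pinned* source, conditions $\mu$ on $\sigma_y=z$. Opposing sources favor $+$ at $0$ and $-$ at $b$.

A two-fate system is *ferromagnetic* if

$$
\mu(\sigma\vee\tau)\,\mu(\sigma\wedge\tau)\ge\mu(\sigma)\,\mu(\tau)\tag{5}
$$

for all $\sigma,\tau$, where $\vee$ and $\wedge$ are the sitewise maximum and minimum. This includes every $H=-\sum J_{x-y}\sigma_x\sigma_y$ with $J\ge0$.

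### B. Positional information of a profile

Let $\lfloor x\rfloor$ round each coordinate of $x$ down to the lattice. Take $X$ uniform on $\mathbb T$ and $U$ uniform on $[0,1/L)^d$, independent of each other and of the pattern. We set

$$
F=\sigma_{\lfloor X+U\rfloor},\qquad \mathrm{PI}=I(X:F)\ \text{in bits}.\tag{6}
$$

The blur $U$ interpolates the fate probabilities linearly in each coordinate. It removes a lattice artifact: two decoupled sublattices with opposite fates would otherwise store a full bit in the parity of the position. By uniform continuity of the entropy, Eq. (6) agrees with the sitewise PI of Ref. [6] as $L\to\infty$ whenever the mean change of the profile between neighboring sites tends to zero. Appendix B gives a bound without blur.

By Eq. (4), the law with finite sources is a mixture of laws in which some sources are pinned and the others are absent. Mutual information is convex in the law of $F$ given $X$ [14], and it vanishes when no source is present. It therefore suffices to bound PI for pinned sources. In Theorems 2 and 3, the components with a single pinned source are covered by Theorem 1, since $\Pi^2_\infty\le C_n$.

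Extend a pattern to $\mathbb T$ by $\sigma(y)=\sigma_{\lfloor y\rfloor}$, and let $\theta$ be an independent uniform point of $\mathbb T$. Its offset $\theta-\lfloor\theta\rfloor$ is distributed as $U$ and is independent of $\lfloor\theta\rfloor$. For $\sigma$ drawn from $\mu$, $b\in\Gamma$ and $x\in\mathbb T$, homogeneity then gives

$$
\big(\sigma_0,\sigma_b,\sigma_{\lfloor x+U\rfloor}\big)\overset{\rm law}{=}\big(\sigma(\theta),\sigma(\theta+b),\sigma(\theta+x)\big).\tag{7}
$$

For two pinned opposing sources, let $u(x)$ be the probability that $F=-$ when $X=x$. Put $\delta(x)=\mathbb P[\sigma(\theta+x)\ne\sigma(\theta)]$. Equation (7) and the absence of bias give

$$
u(x)=\mathbb P\big[\sigma(\theta+x)\ne\sigma(\theta)\,\big|\,\sigma(\theta+b)\ne\sigma(\theta)\big]
=\frac{\delta(x)+\delta(b)-\delta(x-b)}{2\delta(b)}.\tag{8}
$$

The last step uses that there are only two fates. Since $\delta$ is even,

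$$
u(x)+u(b-x)=1.\tag{9}
$$

Hence $\int u=1/2$. With $h(v)=-v\ln v-(1-v)\ln(1-v)$, we obtain

$$
\mathrm{PI}=1-\frac{\Delta}{\ln2},\qquad \Delta=\int h(u(x))\,dx.\tag{10}
$$

A sawtooth profile has $\Delta=\int_0^1h=1/2$.

### C. Two sumset inequalities

For measurable $A,B\subset\mathbb T$, define the overlap

$$
(A\star B)(x)=|\{y\in A:\ y+x\in B\}|.
$$

It is the convolution of the indicators of $-A$ and $B$, and its mean is $|A||B|$.

The inequality of Macbeath and Kneser [8] states that, for nonempty compact $A,B\subset\mathbb T$,

$$
|A+B|\ge\min(|A|+|B|,1).\tag{11}
$$

The continuous form of Pollard's inequality [9], proved in Ref. [10, Theorem 1.1] by an argument of Ruzsa, states that for measurable $A,B$ and $0\le t\le\min(|A|,|B|)$,

$$
\int\min(A\star B,t)\ge t\,\min(|A|+|B|-t,\,1).\tag{12}
$$

We connect these to entropy through the following identities for $v\in[0,1]$, which follow by direct integration:

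$$
-v\ln v=\int_0^1\frac{\min(v,s)-sv}{s}\,ds,\tag{13}
$$

$$
h(v)=\int_0^1\frac{\min(v,s)-sv}{s(1-s)}\,ds=\int_0^{1/2}\frac{\min(v,1-v,s)}{s(1-s)}\,ds.\tag{14}
$$

## III. One source never exceeds the sawtooth value

A perfectly rigid pattern held by one source already produces the constant in Eq. (1). We describe this example and then show that no other system does better.

### A. Rigid stripes

Let $Z$ divide $L$, and take $Z$ parallel stripes of equal width with the fates in cyclic order. Send the energy of every pattern other than its translates to infinity. A pinned source leaves the stripes free to slide over one stripe width. At position $x$ two fates occur, with probabilities $v$ and $1-v$, where $v$ is the fractional part of $Zx_1$. The mean conditional entropy is $1/2$ nat and all fates are equally frequent, so $\mathrm{PI}\to\Pi_\infty^Z$.

### B. Proof of the one-source bound

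In this proof, information is measured in nats. Draw $\sigma$ from $\mu$, and set $F_0=\sigma(\theta)$ and $F_1=\sigma(\theta+X)$. By Eq. (7), $I(X:F_1\mid F_0=z)$ is the information written by a source pinned to $z$. It does not depend on $z$, because $\mu$ is unbiased. Since $X$ is independent of $(F_0,\sigma)$,

$$
\mathrm{PI}\,\ln2=I(X:F_1\mid F_0)=I(X:F_0,F_1)\le I(X:F_0,F_1\mid\sigma).
$$

We may therefore fix $\sigma$. Let $S_j$ be the region with fate $j$ and let $a_j=|S_j|$, omitting empty regions. We must bound

$$
\sum_{j,k}I_{jk},\qquad I_{jk}=\int(S_j\star S_k)\ln\frac{S_j\star S_k}{a_ja_k}.
$$

For a given pair, put $a=\max(a_j,a_k)$, $a'=\min(a_j,a_k)$ and $v=(S_j\star S_k)/a'$. Then $0\le v\le1$ and $\int v=a$. Equation (13), together with Eq. (12) at $t=sa'$, gives

$$
-\int v\ln v\ge\int_0^1\min\big(a'(1-s),\,1-a\big)\,ds=\frac{a'}2-\frac{(a+a'-1)_+^2}{2a'},
$$

where $r_+=\max(r,0)$. Now $I_{jk}=a'\int v\ln v-aa'\ln a$. Using $a'/a\ge1+\ln(a'/a)$, we find

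$$
I_{jk}\le-\frac{a_ja_k}2\big(1+\ln a_j+\ln a_k\big)+\frac12(a_j+a_k-1)_+^2.
$$

The last term vanishes unless $j=k$ and $a_j>1/2$. With $a_*=\max_ja_j$, summation gives

$$
\sum_{j,k}I_{jk}\le-\sum_ja_j\ln a_j-\frac12+\frac12(2a_*-1)_+^2.
$$

Pinsker's inequality [14], applied to $(a_j)$ and the uniform distribution, yields

$$
\ln Z+\sum_ja_j\ln a_j\ge2(a_*-1/Z)^2\ge\tfrac12(2a_*-1)_+^2.
$$

Hence $\sum_{j,k} I_{jk}\le\ln Z-1/2$, which proves Theorem 1. ∎

## IV. Ferromagnetic couplings bring no gain at any range

Consider the nearest-neighbor ring with two pinned opposing sources. At strong coupling, each arc between the sources carries one uniformly placed domain wall. The profile is then a sawtooth, whatever the source positions. We show that every ferromagnetic profile is subadditive, and that no subadditive profile has less entropy than the sawtooth.

### A. The profile is subadditive

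**Lemma 1.** *For a homogeneous unbiased ferromagnet with two pinned opposing sources,*

$$
u(x+y)\le u(x)+u(y)\qquad(x,y\in\mathbb T).\tag{15}
$$

*Proof.* The FKG theorem [15] states that increasing functions are positively correlated under any law satisfying Eq. (5). That condition survives the pinning of sites. Consequently, pinning one more site to a given fate cannot lower the probability of that fate anywhere.

First let $x,y\in\Gamma$. The case $y=b$ is trivial, because $u(b)=1$. For $y\ne b$, homogeneity gives two expressions for the same number,

$$
\kappa=\mu(\sigma_{x+y}=+\mid\sigma_y=+,\ \sigma_b=-)=\mu(\sigma_x=+\mid\sigma_0=+,\ \sigma_{b-y}=-).
$$

Condition on $\sigma_0=+$ and $\sigma_b=-$. The event $\sigma_y=+$ has probability $1-u(y)$. Given this event, the pinned sites are those of the first expression together with an extra $+$ at $0$. Therefore

$$
1-u(x+y)\ge[1-u(y)]\,\kappa.\tag{16}
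$$

Likewise, the event $\sigma_{b-y}=-$ has probability $u(b-y)$. Given it, the pinned sites are those of the second expression together with an extra $-$ at $b$. Therefore

$$
u(x)\ge u(b-y)\,(1-\kappa).\tag{17}
$$

By Eq. (9), $u(b-y)=1-u(y)$. Adding Eqs. (16) and (17) proves Eq. (15) on the lattice.

For general $x,y\in\mathbb T$, the variable $V=x+U-\lfloor x+U\rfloor$ is distributed as $U$, and

$$
\lfloor x+y+U\rfloor=\lfloor x+U\rfloor+\lfloor y+V\rfloor.
$$

Apply the lattice inequality to this sum and average over $U$. ∎

Setting $b=x+y+z$ in Eq. (8) turns the lemma into a statement about the source-free two-point function. For all $x,y,z\in\Gamma$,

$$
\delta(x+y)+\delta(y+z)+\delta(z+x)\le\delta(x)+\delta(y)+\delta(z)+\delta(x+y+z),
$$

where $\delta(x)=(1-\langle\sigma_0\sigma_x\rangle)/2$. This has the form of Hlawka's inequality for Euclidean norms.

### B. Proof of the ferromagnetic bound

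Nonnegative functions with $u(0)=0$ that satisfy Eqs. (9) and (15) are the minimal valid functions of Gomory and Johnson [16]. Basu *et al.* [13] applied sumset inequalities to their level sets and showed that the sawtooth minimizes $\int\ln u$ among them. The same idea controls the entropy.

**Lemma 2.** *Let $u:\mathbb T\to[0,1]$ be continuous and subadditive, with $u(0)=0$ and $\max u=1$. Then $\int h(u)\ge P$, where $P=\int(1-u)$.*

*Proof.* Let $\phi(s)=|\{u\le s\}|$. For $0\le r\le s<1$, subadditivity gives

$$
\{u\le r\}+\{u\le s-r\}\subset\{u\le s\}.
$$

The last set has volume less than one, by continuity. Equation (11) thus gives $\phi(r)+\phi(s-r)\le\phi(s)$.

Put $\Phi(s)=\int_0^s\phi=\int(s-u)_+$. Integrating the previous inequality over $r$ yields $2\Phi(s)\le s\phi(s)$. So $\Phi(s)/s^2$ is nondecreasing, and $\Phi(s)\le s^2\Phi(1)=s^2P$. It follows that

$$
\int[\min(u,s)-su]=s-\Phi(s)-s(1-P)\ge P\,s(1-s).
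$$

The first form of Eq. (14) finishes the proof. ∎

The profile of Lemma 1 meets these hypotheses with $P=1/2$. Hence $\Delta\ge1/2$, and Eq. (10) proves Theorem 2.

## V. Source separation sets the capacity of general systems

By Theorem 2, any gain over the sawtooth requires inhibition, in the sense that Eq. (5) must fail. We construct systems that approach the values in Eq. (2), and then prove that they are optimal.

### A. Two models with inhibition

Take $d=1$ and $L$ even, label the sites by integers, and pin both sources. In both models the limiting pattern is a single arc of length $c\le1/2$, at a uniform position and with either sign. Such a pattern has $\delta(x)=2\min(\|x\|,c)$, where $\|x\|$ is the distance to $0$.

*Integral feedback.* Let

$$
H=-J\sum_i\sigma_i\sigma_{i+1}+K\Big(\sum_i\sigma_i\Big)^2.
$$

This is an equilibrium counterpart of the feedback term of Ref. [6]. Sending $K\to\infty$ and then $J\to\infty$ gives $c=1/2$. For $b=1/n$, Eq. (8) consists of two linear ramps of length $b$, separated by plateaus at $0$ and $1$. Thus $\Delta=1/n$.

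*Unequal domains.* For $b=1/2$ and an integer $k\in[L/4,L/2]$, let

$$
H=-J\sum_i\sigma_i\sigma_{i+1}+K\sum_i\big(2\sigma_i\sigma_{i+k}-\sigma_i\sigma_{i+L/2}\big).
$$

As $J\to\infty$, exactly two walls remain. If the shorter domain has $\ell$ sites, the second term equals $4K|\ell-k|$ plus a constant. So $K\to\infty$ gives $c=k/L$.

Write $c=1/(2+4w)$ with $0\le w\le1/2$. The profile is even. On $[0,1/2]$ it has slope $1/c$ where $w<u<1-w$, and slope $1/(2c)$ elsewhere. Therefore

$$
\Delta=c+4c\int_0^wh=\frac12-g(w).
$$

Numerically, the best choice is $w\approx0.162$, or $c\approx0.378$.

These examples extend to any $b\in\mathbb T$ of order $n$. Choose $m\in\mathbb Z^d$ with $m\cdot b=1/n$ modulo $1$. The map $x\mapsto m\cdot x$ sends uniform measure to uniform measure, so the pattern $\sigma(m\cdot x)$ has the same $\Delta$. Approximate this pattern in $L^1$ on lattices with $n\mid L$, and concentrate $\mu$ on the translates and flips of the approximation. The profiles in Eq. (8) converge uniformly. The supremum in Theorem 3 is therefore at least $C_n$.

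### B. Proof of the capacity bound

#### 1. Reduction to a single pattern

Equation (8) also defines a profile for each fixed pattern with $\delta(b)>0$, and the true profile is a convex combination of these. Since $h$ is concave, it suffices to bound $\Delta$ from below for one fixed $\sigma$. By Eq. (14),

$$
\Delta=\int_0^{1/2}\frac{\Lambda(s)}{s(1-s)}\,ds,\qquad\Lambda(s)=\int\min(u,1-u,s).\tag{18}
$$

Let $A=\{y:\sigma(y)\ne\sigma(y+b)\}$ and $D=|A|>0$. Then $u(x)$ is the probability that $\sigma(y+x)\ne\sigma(y)$ for $y$ uniform in $A$. For any set $W$, write $W_\pm$ for the part where $\sigma=\pm$. Every bounded $b$-periodic function $\psi$ satisfies

$$
\int_A\sigma\psi=\frac12\int[\sigma(y)-\sigma(y+b)]\,\psi(y)\,dy=0.\tag{19}
$$

Taking $\psi=1$ gives $|A_+|=|A_-|=D/2$.

Let $W\supset A$ be a $b$-periodic set, and put $\varepsilon=1-|W|$. Define

$$
f=\frac{A\star W^c}{2D},\qquad
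e=\frac{A_+\star W_-+A_-\star W_+}{D},\qquad
e'=\frac{A_+\star W_++A_-\star W_-}{D}.
$$

The function $\psi(y)=\sigma(y+x)\mathbf 1[y+x\notin W]$ is $b$-periodic. By Eq. (19), agreement and disagreement of $\sigma(y)$ with $\sigma(y+x)$ are equally likely on the event $y+x\notin W$. Hence

$$
u=f+e,\qquad1-u=f+e',\qquad\int f=\frac\varepsilon2.\tag{20}
$$

**Lemma 3.** *If $f\le w$ everywhere and $w\le s\le1/2$, then*

$$
\Lambda(s)\ge Ds(1-s)+(1-2s)\Big(\frac\varepsilon2-Dw\Big)+w(\varepsilon-Dw).\tag{21}
$$

*Proof.* Let $r=s-w$. By Eq. (20),

$$
\min(u,1-u,s)\ge f+\min(e,e',r)\ge f+\min(e,r)+\min(e',r)-r.
$$

With $t=rD/2$, we have

$$
D\min(e,r)\ge\min(A_+\star W_-,t)+\min(A_-\star W_+,t).
$$

Because $A_\pm\subset W_\pm$, we have $t\le D/2\le|W_\pm|$ and $D/2+|W_\pm|\le1$. Equation (12) therefore gives

$$
\int\min(e,r)\ge\frac r2\,\big[D(1-r)+1-\varepsilon\big].
$$

The same bound holds for $e'$. Thus $\Lambda(s)\ge\varepsilon/2+r[D(1-r)-\varepsilon]$, which expands to Eq. (21). ∎

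The choice $W=\mathbb T$ has $f=0$ and $\varepsilon=0$, so we may take $w=0$. This gives

$$
\Lambda(s)\ge Ds(1-s)\qquad(0\le s\le1/2).\tag{22}
$$

From now on, let $W=\bigcup_j(A+jb)$. Each orbit $\{y,y+b,\dots,y+(n-1)b\}$ inside $W$ contains a positive even number of points of $A$. Any $b$-periodic subset $W'\subset W$ thus satisfies

$$
|A\cap W'|\ge\frac2n|W'|,\qquad\text{with equality if }n\le3.\tag{23}
$$

If $\varepsilon=0$, then $D\ge2/n$, and Eq. (22) gives $\Delta\ge1/n$. This suffices for every $n\ge2$, so assume $\varepsilon>0$.

The set $W'=W\cap(W-x)$ has volume at least $1-2\varepsilon$. Equation (23) then gives $A\star W\ge2(1-2\varepsilon)/n$, and so

$$
f\le w:=\frac12-\frac{1-2\varepsilon}{nD}.\tag{24}
$$

For $\varepsilon<1/2$ we have $0<\varepsilon/2\le w<1/2$.

These bounds express a trade-off. By Eq. (22), a sharp profile needs few admissible translates, meaning a small $D$. But $D<2/n$ forces the pattern to be constant on some orbits, and those orbits contribute the noise $f$.

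#### 2. Denominators $n\ge3$

We must show that $\Delta\ge1/n$. Suppose first that $\varepsilon\ge1/2$. Concavity gives $h(u)\ge2\ln2\,\min(u,1-u)\ge2f\ln2$. Hence $\Delta\ge\varepsilon\ln2>1/3$.

Suppose now that $\varepsilon<1/2$. For $s\le w$ we have $\min(f,s)\ge fs/w$, and so

$$
\Lambda(s)\ge\frac{\varepsilon s}{2w}\qquad(0\le s\le w).\tag{25}
$$

In Eq. (18), use Eq. (25) below $w$ and Eq. (22) above it. This gives

$$
\Delta\ge\frac\varepsilon2+D\Big(\frac12-w\Big)=\frac1n+\varepsilon\Big(\frac12-\frac2n\Big),
$$

which settles $n\ge4$. The case $n=3$ needs the full strength of Eq. (21) and is completed in Appendix A.

#### 3. Antipodal sources

For $n=2$ we have $W=A$ and $D=1-\varepsilon$. Apply Eq. (12) to $A$ and $A^c$ with $t=2Ds$. This gives

$$
\Lambda(s)\ge\int\min(f,s)\ge s(1-2Ds)\qquad\text{for }s\le\min\Big(\frac12,\frac\varepsilon{2D}\Big).\tag{26}
$$

If $\varepsilon\ge1/2$, then $D\le1/2$ and Eq. (26) holds for all $s\le1/2$. Hence $\Delta\ge1/2$.

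If $\varepsilon<1/2$, then $w=\varepsilon/(2D)$ and $D=1/(1+2w)$. Equation (21) becomes $\Lambda(s)\ge D[s(1-s)+w^2]$ for $s\ge w$. Combining this with Eq. (26), we obtain

$$
\Delta\ge\int_0^w\frac{1-2Ds}{1-s}\,ds+D\int_w^{1/2}\Big[1+\frac{w^2}{s(1-s)}\Big]ds=\frac12-g(w).
$$

Since $g(0)=0$, we have $\Delta\ge1/2-\max g$ in all cases. This completes the proof of Theorem 3. ∎

## VI. Implications for realistic systems

Theorem 3 provides a test that requires no knowledge of the interactions. Suppose that a homogeneous, unbiased two-fate ring with antipodal point sources carries more than $C_2$ bits. Then either its steady state is not a Boltzmann distribution, or its sources act on more than the fates of two sites, for example on a hidden concentration. The sources in the wave-pinning model of Ref. [6] enhance the binding rates of particles and are not of the form of Eq. (4). Its high PI is therefore consistent with our results.

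Equilibrium integral feedback fixes the size of a domain but not its orientation. With antipodal sources, perfect feedback returns exactly the sawtooth. With sources a distance $1/n$ apart and $n\ge3$, the same mechanism is optimal. It gives $0.519$ bits for $n=3$ and approaches one bit for adjacent sources. When inhibition is available, placing the sources close together is thus more useful than any redesign of the interactions at antipodal spacing.

The assumptions behind the two-source theorems cannot simply be dropped.

- **Equilibrium.** Let each cell of a ring copy its left neighbor, with two antipodal cells clamped to opposite fates. The steady pattern is deterministic, and $\mathrm{PI}\to1$ as $L\to\infty$.
- **Two sources.** Four pinned sites can trap both walls of a nearest-neighbor ring, and again $\mathrm{PI}\to1$.
- **No bias.** Take a pattern of four alternating quarter arcs, change one $-$ site to $+$, and concentrate $\mu$ on its translates without their flips. Antipodal sources select a single translate, so $\mathrm{PI}\to1$. For ferromagnets, a uniform field has a milder effect (Appendix C).
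- **Two fates.** A long-range three-state Potts ferromagnet with one source per fate can exceed $\Pi_\infty^3$ (Appendix C).

## VII. Conclusion

For homogeneous, unbiased equilibrium systems, we have found the exact positional information capacity of one point source with any number of fates, and of two opposing sources with two fates. In these settings the constant of Ref. [6] does not depend on short-range correlations. It is the optimum over all interactions for one source, and over all ferromagnets for two. Inhibition raises the two-source optimum by an amount set by the denominator of the source separation. We have not determined the sharp constants for ferromagnets in a uniform field, or for several sources with more than two fates.

## Appendix A: Separation with denominator three

Let $n=3$ and $0<\varepsilon<1/2$. Equations (23) and (24) give $D=2(1-\varepsilon)/3$ and $Dw=\varepsilon/3$. Below $w$, Eq. (25) and $1/(1-s)\ge1+s+s^2$ give

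$$
\int_0^w\frac{\Lambda(s)}{s(1-s)}\,ds\ge\varepsilon\Big(\frac12+\frac w4+\frac{w^2}6\Big).
$$

Above $w$, Eq. (21) reads

$$
\Lambda(s)\ge Ds(1-s)+\frac\varepsilon6(1-2s)+\frac{2\varepsilon w}3.
$$

Applying $1/[s(1-s)]\ge4$ to the last two terms, we find

$$
\int_w^{1/2}\frac{\Lambda(s)}{s(1-s)}\,ds\ge\frac{1-2\varepsilon}3+\frac\varepsilon6(1-2w)^2+\frac{4\varepsilon w}3(1-2w).
$$

The two bounds add up to

$$
\Delta\ge\frac13+\frac{11}{12}\,\varepsilon w(1-2w)\ge\frac13.
$$

## Appendix B: Sitewise information on rings of prime length

A ring with a prime number $N$ of sites has no sublattices, and the blur in Eq. (6) is then unnecessary for ferromagnets. For a homogeneous unbiased ferromagnet with two pinned opposing sources, the sitewise information obeys

$$
1-\frac1{N\ln2}\sum_{x\in\Gamma}h(u(x))\le1+\frac2N\sum_{i=0}^{N-1}\frac i{N-1}\log_2\frac i{N-1}.\tag{B1}
$$

The right side is the finite-size expression in Eq. (1b) of Ref. [6]. The nearest-neighbor ring with adjacent sources approaches it at strong coupling.

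To prove Eq. (B1), sort the lattice values of $u$ as $0=u_0\le\dots\le u_{N-1}=1$, following Ref. [13, Theorem 3.1]. The Cauchy–Davenport theorem states that $\#(A+B)\ge\min(\#A+\#B-1,N)$ for nonempty sets of residues modulo $N$. Together with Lemma 1, it gives $u_{i+j}\le u_i+u_j$ for $i+j<N$.

Let $T_k=u_0+\dots+u_k$. Summing over $i+j=k$ gives $2T_k\ge(k+1)u_k$, so $T_k/[k(k+1)]$ is nonincreasing for $k\ge1$. Equation (9) gives $T_{N-1}=N/2$. Hence $T_k\ge\sum_{i\le k}i/(N-1)$ for every $k$, with equality at $k=N-1$. The linear profile therefore majorizes $u$, and concavity of $h$ gives Eq. (B1).

## Appendix C: Ferromagnets with a bias or a third fate

### 1. Uniform field

Add a uniform field to a homogeneous unbiased ferromagnet with two pinned opposing sources. After exchanging the roles of the fates if necessary, the field favors $-$. Condition (5) still holds, and by the FKG theorem the field can only increase $u$. Equation (9) is thus replaced by $u(b-y)\ge1-u(y)$.

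This is enough for Eqs. (16) and (17) to imply subadditivity. Lemma 2 then gives

$$
\mathrm{PI}\le\max_{0\le P\le1}\frac{h(P)-P}{\ln2}=\log_2(1+e^{-1})\approx0.452.
$$

The sawtooth value itself can be exceeded. Take the nearest-neighbor ring with $J\to\infty$, and then let $L\to\infty$ with a field of order $1/L$. On an arc of length $\ell$, the distance $x$ from the $+$ source to the wall has density proportional to $e^{-\lambda x}$. Rescale the arc to $t\in[-\frac12,\frac12]$ and put $v=\frac14-t^2$. Then

$$
1-u=\frac12-t-\frac{\lambda\ell}2v+\frac{(\lambda\ell)^2}6tv+O(\lambda^3v).
$$

Up to $O(\lambda^3)$, this profile has mean $1/2-\lambda\ell/12$ and mean entropy $1/2-(\lambda\ell)^2/72$. Combining the arcs $\ell=b$ and $\ell=1-b$ gives

$$
\mathrm{PI}=\Pi_\infty^2+\frac{\lambda^2\,b(1-b)(1-2b)^2}{72\ln2}+O(\lambda^3).
$$

This exceeds $\Pi^2_\infty$ for $b\ne1/2$ and small $\lambda\neq0$.

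### 2. Three fates

Pin three different fates on a ring, leaving gaps of $M$, $M$ and $M-1$ free sites. Let

$$
H=-J\sum_i\mathbf 1[\sigma_i=\sigma_{i+1}]-K\sum_{i,j}\mathbf 1[\sigma_i=\sigma_j].
$$

The limit $J\to\infty$ leaves one wall in each gap. The subsequent limit $K\to\infty$ maximizes the sum of the squared domain sizes. This sum is strictly convex in each wall position, so each gap takes a single fate.

The numbers of free sites per fate are then $(2M,M-1,0)$, $(2M-1,M,0)$ or $(M,M,M-1)$. The first has the largest sum of squares. One fate therefore fills both long gaps, while the short gap takes either of the other two with equal probability. As $M\to\infty$,

$$
\mathrm{PI}\to\frac{h(1/3)}{\ln2}\approx0.918>\Pi_\infty^3\approx0.864.
$$
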